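# The cost of one proximal step for quasimonotone variational inequalities in each dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many evaluations of the mapping are needed for one step of the inexact proximal algorithm for variational inequalities. The mapping is bounded, Lipschitz and quasimonotone on $\mathbb R^n$, with $n\ge2$ fixed. The proximal distance has a continuous positive definite Hessian and satisfies a range condition. Let $\kappa$ be the ratio of the Lipschitz constant to the proximal parameter. For deterministic algorithms and tolerances $\kappa^{-s}$, with $s>1$ fixed, the worst-case cost is $\kappa^{\min\{n,4\}/2+o(1)}$. The optimal exponent is therefore $1$ in the plane, $3/2$ in dimension three, and $2$ in every higher dimension.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $T:\mathbb R^n\to\mathbb R^n$. The variational inequality problem (VIP) asks for $x^*\in\bar C$ such that
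$$\langle T(x^*),x-x^*\rangle\ge0\qquad\forall x\in\bar C.\tag{1.1}$$
Optimality conditions, complementarity problems and many equilibrium models have this form, see [8]. We call a solution *nontrivial* if $T(x^*)\neq0$.

Interior proximal methods for quasimonotone mappings were studied by Brito et al. [5] and Langenberg [11]. Papa Quiroz, Mallma Ramirez and Oliveira [13] extended them to the proximal distances $d$ of Auslender and Teboulle [3]. Their iteration is
$$T(x^k)+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k,\qquad\sum_k\|e^k\|/\lambda_k<+\infty.\tag{1.2}$$
Their convergence theorems allow arbitrarily small $\lambda_k$, but take the iterates as given. Remark 3.2 of [13] explains how to compute them when $\lambda_k$ is large enough to make (1.2) strongly monotone. For an $L$-Lipschitz mapping, this is guaranteed when $\lambda_k$ exceeds a constant multiple of $L$.

Less is known below that threshold. Brito, Lara and Yuan [4] prove that Euclidean steps exist for every parameter, for a class of star-monotone operators. Equation (1.2) can also be treated as a general Brouwer problem, whose deterministic complexity has exponent $n-1$ in the ratio of Lipschitz constant to tolerance [7, 10]. On the other hand, Anagnostides et al. [1] solve Lipschitz variational inequalities on compact sets in time polynomial in the dimension and the number of digits, under the Minty condition. A quasimonotone problem with a nontrivial solution satisfies that condition, but its subproblem (1.2) need not.

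We ask how far the computational guarantee of [13] extends when $\kappa=L/\lambda_k$ is large. The contributions, for the setting made precise in Theorem 3.1, are the following.

- Every deterministic algorithm needs $\kappa^{\min\{n,4\}/2-o(1)}$ evaluations for one sufficiently accurate step. If $C\ne\mathbb R^n$, this holds even when a nontrivial solution of (1.1) is known in advance.
- We give algorithms that attain this exponent in every dimension $n\ge2$. Their dependence on the tolerance is polylogarithmic.

Hiding the end of a path from an algorithm is an idea of Hirsch, Papadimitriou and Vavasis [10]. Our self-avoiding curves are related to Assouad's snowflakes [2]. Our three-dimensional algorithm owes its use of walls to the separators of Llewellyn, Tovey and Trick [12] and the traps of Bubeck and Mikulincer [6]. The new difficulty is that quasimonotonicity constrains all pairs of points, so values near the known part of the path carry information about its future.

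Section 2 collects preliminary facts and Section 3 states the main theorem. Sections 4 and 5 prove the lower and upper bounds.

## 2. Basic results

We write $B(x,r)$ for the closed Euclidean ball and $t_+=\max\{t,0\}$. We use two classical results. A continuous mapping has a solution of its variational inequality on every nonempty compact convex set [8]. A halfspace whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume [9].

**Definition 2.1.** A mapping $T$ is *quasimonotone* if $\langle T(x),x'-x\rangle>0$ implies $\langle T(x'),x'-x\rangle\ge0$.

**Lemma 2.2.** *Let $T$ be continuous and quasimonotone. If $\langle T(x),x'-x\rangle>0$ and $T(x')\ne0$, then $\langle T(x'),x'-x\rangle>0$.*

*Proof.* The first inequality persists near $x$. Hence $\langle T(x'),x'-\tilde x\rangle\ge0$ for all $\tilde x$ near $x$. Move $\tilde x$ in the direction $T(x')$. ∎

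The next lemma is the extragradient cut of [1], combined with the centre of gravity method.

**Lemma 2.3.** *Let $T$ be quasimonotone and $\kappa$-Lipschitz, with $\|T\|\le R$. Suppose that $T$ has no zero on a convex body $X$ of diameter at most $D$, where $\kappa,D\ge1\ge\eta>0$. Then $O(\log(2\kappa D(1+R)/\eta))$ evaluations suffice to find $p\in X$ with $\langle T(p),x-p\rangle\ge-\eta$ for all $x\in X$. The implied constant depends only on $n$.*

*Proof.* Let $x^*$ solve the variational inequality on $X$. As $T(x^*)\neq0$, we have $\langle T(x^*),x-x^*\rangle>0$ on the interior of $X$. Therefore $\langle T(x),x-x^*\rangle\ge0$ on $X$.

Start with $S=X$ and let $p$ be the centroid of $S$. If $p$ fails the required inequality at some $x\in X$, put $s=\eta/(2\kappa D^2)$ and $p'=p+s(x-p)$. Then $\langle T(p'),p-p'\rangle\ge s\eta/2$. Intersect $S$ with $\{\langle T(p'),\cdot-p\rangle\le0\}$ and repeat.

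All points of $X$ within $r=s\eta/(2R)$ of $x^*$ survive every cut. They fill at least a fraction $\min\{1,r/D\}^n$ of $X$, while each cut reduces the volume by a fixed factor. ∎

### 2.1. Proximal distances

Fix a proximal distance $d$, a point $y\in C$ and $R>0$. Write $F=d(\cdot,y)$ and $g=\nabla F$, so that $F(y)=0$ and $g(y)=0$. We assume:

**(A1)** $F$ is $C^2$ on $C$, with positive definite Hessian.

**(A2)** $B(0,2R)\subset g(C)$.

Under (A1), condition (A2) holds for all small $R$. Both conditions hold for every $R$ for the Euclidean, entropic and logarithmic-quadratic distances.

**Lemma 2.4.** *There is $\tilde F\in C^2(\mathbb R^n)$ that equals $F$ near $G=g^{-1}(B(0,2R))$ and satisfies $\alpha I\preceq\nabla^2\tilde F\preceq MI$ for some $\alpha,M>0$. Moreover, $\|\nabla\tilde F\|\le2R$ exactly on $G$.*

*Proof.* By (A1), $g$ is a diffeomorphism onto its image, so $G$ is compact. Choose finitely many balls $B(c_i,r_i)$ that contain $G$ in their interiors and whose intersection lies in $C$. Let $\chi$ be a smooth cutoff supported in $C$ and equal to $1$ near that intersection.

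Take $\vartheta\in C^2(\mathbb R)$ vanishing on $(-\infty,0]$, with $\vartheta''>0$ on $(0,\infty)$ and $\vartheta''=1$ on $[1,\infty)$. For large $A$, the function
$$\tilde F=\chi F+A\sum_i\vartheta(\|\cdot-c_i\|-r_i)$$
has the required Hessian bounds. The last assertion follows from (A2) and the injectivity of $\nabla\tilde F$. ∎

## 3. Inexact proximal step

Divide (1.2) by $\lambda_k$ and put $y=x^{k-1}$. An *$\varepsilon$-step* is then a point $x\in C$ with
$$\|T(x)+g(x)\|\le\varepsilon.\tag{3.1}$$
We consider all quasimonotone, $\kappa$-Lipschitz mappings $T:\mathbb R^n\to\mathbb R^n$ with $\|T\|\le R$. In the notation of (1.2), this means $\kappa=L/\lambda_k$, a bound $\lambda_kR$ on the mapping, and $\|e^k\|/\lambda_k\le\varepsilon$. An exact step exists, by Brouwer's theorem applied to $g^{-1}\circ(-T)$.

An algorithm knows $d,y,R,\kappa,\varepsilon$ and may evaluate $T$ exactly at adaptively chosen points of $\mathbb R^n$. Other computations are free. Let $Q(\kappa,\varepsilon)$ be the least worst-case number of evaluations with which a deterministic algorithm finds an $\varepsilon$-step.

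**Theorem 3.1.** *Fix $n\ge2$ and $d,y,R$ satisfying (A1) and (A2). Put $\sigma=\min\{n,4\}/2$.*

*a) There is $A>0$ such that, for $\kappa\ge2$ and $0<\varepsilon\le\min\{1,R\}$,*
$$Q(\kappa,\varepsilon)\le A\,\kappa^{\sigma}\log^3(\kappa/\varepsilon).$$

*b) There is $c>0$ such that, for every $\delta>0$, all sufficiently large $\kappa$ and all $0<\varepsilon\le c/\kappa$,*
$$Q(\kappa,\varepsilon)\ge\kappa^{\sigma-\delta}.$$
*If $C\ne\mathbb R^n$, this bound already holds for mappings that share one fixed nontrivial solution of (1.1).*

**Remark 3.2.** When $C\neq\mathbb R^n$, the hard mappings satisfy assumptions (H2)′ and (H3) of [13]. For fixed $\kappa$, the summability in (1.2) eventually requires tolerances below $c/\kappa$.

For $\varepsilon\le R$, Lemma 2.4 shows that $F$ and $\tilde F$ have the same $\varepsilon$-steps. We therefore replace $F$ by $\tilde F$ from now on, and write $K_t=\{F\le t\}$. Then
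$$2\alpha F\le\|g\|^2\le2MF,\qquad\langle g(x),x-x'\rangle\ge\tfrac\alpha2\|x-x'\|^2\quad\text{if }F(x')\le F(x).\tag{3.2}$$
Along rays from $y$, the derivative of $F$ is at least $\sqrt{\alpha F/2}$. Hence radial projection from level $t$ to a level $t'\in[t/2,2t]$ moves a point by $O(|t'-t|/\sqrt t)$. Constants may depend on $n,d,y,R$.

## 4. Lower bound results

### 4.1. Mappings built from curves

Fix integers $b\ge10$ and $J\ge1$. Put $\rho_j=b^{-j}$ and $w=\rho_{J+1}$. Let $\eta\in(0,1/10)$ be a small constant, fixed in Lemma 4.1.

A family $\xi=(\xi_1,\dots,\xi_J)$ of piecewise affine maps $\mathbb R\to\mathbb R^{n-1}$ is *admissible* if, for each $j$:

- $\|\xi_j\|\le\eta\rho_j$, and $\xi_j$ is $(1/\rho_j)$-Lipschitz;
- $\xi_j(t)=\xi_j(0)$ for $t\le0$, and $\xi_j(t)=(2-t)_+\xi_j(1)$ for $t\ge1$.

Put $\gamma_0=0$, $\gamma_j=\xi_1+\dots+\xi_j$ and $\gamma=\gamma_J$. In this subsection, constants do not depend on $b$, $J$ or $\xi$.

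We first build a convex function that locates $\gamma(t)$, but shows only a coarse approximation of it to distant points. Let $\chi$ be a smooth cutoff supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Define $\psi_0=\frac12\|z\|^2$ and
$$\psi_j(z,t)=\psi_{j-1}(z,t)+\tfrac12\,\chi\Big(\frac{z-\gamma_{j-1}(t)}{\rho_j}\Big)\big(\|z-\gamma_j(t)\|^2-\|z-\gamma_{j-1}(t)\|^2\big).$$
Put $\psi=\psi_J$ and $D_j(t)=B(\gamma_{j-1}(t),\rho_j)$.

**Lemma 4.1.** *For small $\eta$ the following hold.*

*a) $\psi(\cdot,t)=\psi_{j-1}(\cdot,t)$ outside $D_j(t)$.*

*b) $\frac12I\preceq\nabla_z^2\psi\preceq2I$, and $\psi(\cdot,t)$ has minimum $0$ at $\gamma(t)$.*

*c) $|\partial_t\psi|=O(1)$ and $\|\partial_t\nabla_z\psi\|=O(1/w)$ almost everywhere.*

*Proof.* Both $\gamma_j$ and $D_{j+1}$ lie in the interior of the concentric half of $D_j$. By induction, $\psi_j=\frac12\|z-\gamma_j\|^2$ on that half ball. This gives a), and shows that $\psi$ and $\nabla_z\psi$ vanish at $\gamma$.

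Take $D_{J+1}$ to be empty. On $D_j\setminus D_{j+1}$, with $v=z-\gamma_{j-1}$,
$$\psi=\tfrac12\|v\|^2+\chi(v/\rho_j)\big(\tfrac12\|\xi_j\|^2-\langle\xi_j,v\rangle\big).$$
The Hessian is $I+O(\eta)$, which gives b). Here $\|v\|\le\rho_j$, and both $v$ and $\xi_j$ have speed $O(1/\rho_j)$. This gives c). ∎

Choose a unit vector $e$, with $\langle e,\cdot\rangle$ bounded above on $C$ if $C\ne\mathbb R^n$. Put $\beta=(R/8)\sqrt{\alpha/M}$ and let $\bar x\in C$ satisfy $g(\bar x)=\beta e$. Use orthonormal coordinates $x=(z,r)$ with origin $\bar x$ and last axis $e$.

The implicit function theorem solves
$$F(z,f(z,v))=F(\bar x)+\beta v\tag{4.1}$$
near $0$, with $f(z,v)-v$ and its gradient vanishing at $0$. Multiplying this difference by a cutoff, we obtain $f\in C^2(\mathbb R^n)$ with bounded Hessian, $\|\nabla(f-v)\|\le1/2$, and $f=v$ for $\|z\|\ge1$. Fix $a\in(0,1)$ such that (4.1) holds for $\|(z,v)\|\le2a$ and $B(\bar x,5a)\subset C$.

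Fix $\Lambda>2\sup\|\nabla^2f\|$. For a small constant $\ell\in(0,a]$, define
$$u(z,t)=f(z,at)+\Lambda\ell^2\psi(z/\ell,t)-\tfrac\Lambda2(\|z\|-1)_+^2.$$
For $\|z\|\ge1$ this equals $at+\Lambda(\|z\|-\frac12)$. By Lemma 4.1, $u$ is convex and $C^1$ in $z$, with $\|\nabla_zu\|=O(1)$. We choose $\ell$ so small that $\partial_tu\ge a/4$.

Consequently, the equations
$$u(z,\omega(x))=r,\qquad f(z,a\theta(x))=r$$
define $O(1)$-Lipschitz functions $\omega$ and $\theta$. Notice that $\theta$ does not depend on $\xi$.

Let $\nu(x)$ be the unit vector in the direction $(\nabla_zu(z,\omega(x)),-1)$. This field is $O(1/w)$-Lipschitz. Convexity of $u(\cdot,t)$ gives
$$\omega(x')\ge\omega(x)\ \Longrightarrow\ \langle\nu(x),x'-x\rangle\le0.\tag{4.2}$$

For $t\in[0,1]$, put $x_t=(\ell\gamma(t),f(\ell\gamma(t),at))$. Then $\omega(x_t)=\theta(x_t)=t$. Differentiating (4.1) and using Lemma 4.1 b), we obtain
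$$g(x_t)=-\|g(x_t)\|\,\nu(x_t),\qquad\|g(x_t)\|\le3\beta.\tag{4.3}$$
Fix $c_1>0$ such that $\|x-x_t\|\le c_1w$ implies
$$\|z/\ell-\gamma(t)\|\le w,\qquad|\omega(x)-t|\le w,\qquad|\theta(x)-t|\le w.\tag{4.4}$$

Put $\beta'=\frac12\sqrt{2\alpha F(\bar x)}$, so that $0<\beta'\le R$. Let $\varphi_0$ be continuous, equal to $R$ on $(-\infty,0]$, to $0$ on $[1/4,2]$ and to $\beta'$ on $[3,\infty)$, and affine in between. For $s\in[1/4,1/2]$, define
$$T[\xi,s](x)=\max\Big\{\varphi_0(\omega(x)),\ R\Big(1-\frac{\operatorname{dist}(x,\{x_t:0\le t\le s\})}{c_1w}\Big)_+\Big\}\,\nu(x).$$

**Proposition 4.2.** *There are $A_1,c_2>0$ such that $T=T[\xi,1/2]$ has these properties.*

*a) It is quasimonotone, $(A_1/w)$-Lipschitz and bounded by $R$.*

*b) If $\varepsilon\le c_2w$, every $\varepsilon$-step is within $c_1w$ of some $x_t$ with $1/2<t\le1$.*

*c) If $C\ne\mathbb R^n$, it has a nontrivial solution of (1.1) that is independent of $\xi$.*

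*Proof.* a) If $\langle T(x),x'-x\rangle>0$, then $\omega(x')<\omega(x)$ by (4.2). A second application of (4.2) gives $\langle T(x'),x'-x\rangle\ge0$. The two bounds follow from the construction.

b) Let $x$ be an $\varepsilon$-step and put $t=\omega(x)$.

Suppose that $t\le0$. Then $\|T(x)\|=R$, and (4.2) gives $\langle g(x),x_0-x\rangle\ge-\varepsilon\|x_0-x\|$. By strong convexity,
$$F(x)\le F(x_0)+\varepsilon^2/(2\alpha)\le(\beta^2+\varepsilon^2)/(2\alpha).$$
Thus $\|g(x)\|\le R/8+O(\varepsilon)$, contradicting (3.1).

Suppose that $t\ge1$. Then $\|T(x)\|\le\beta'$. By (4.2) and (4.3), $\langle g(x_1),x-x_1\rangle\ge0$, so $F(x)\ge F(x_1)\ge F(\bar x)$. Hence $\|g(x)\|\ge2\beta'$, again a contradiction.

Therefore $0<t<1$. By (4.2) and (4.3), both $\langle T(x),x-x_t\rangle$ and $\langle g(x_t),x-x_t\rangle$ are nonnegative. It follows that
$$\alpha\|x-x_t\|^2\le\langle g(x)-g(x_t),x-x_t\rangle\le\varepsilon\|x-x_t\|.$$
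For small $c_2$, this gives $\|x-x_t\|\le c_1w/2$. If $t\le1/2$, then $\|T(x)\|\ge R/2$ while $\|g(x)\|\le3R/8+O(\varepsilon)$, which is impossible.

c) On $\{\omega>2\}$, the function $\omega$ is $C^1$ and independent of $\xi$. The set $\bar C\cap\{\omega\ge3\}$ contains $(0,f(0,3a))$. It is compact, because $r$ is bounded above on $\bar C$ and $u(\cdot,3)$ is coercive. Let $x^*$ maximize $\omega$ there. Since $T(x^*)=\beta'\nu(x^*)$ is a negative multiple of $\nabla\omega(x^*)$, this point is a nontrivial solution. ∎

Given time scales $1=\tau_0>\tau_1>\cdots$, we call $\xi$ *separated* if, for $1\le j\le J$ and $t,t'\in[0,1]$,
$$\tau_j\le|t-t'|\le w\ \Longrightarrow\ \|\gamma_j(t)-\gamma_j(t')\|\ge4\rho_{j+1}.\tag{4.5}$$

**Lemma 4.3.** *Let $\xi$ and $\tilde\xi$ be admissible, with $\xi$ separated. Suppose that $\xi_j=\tilde\xi_j$ on $[0,\min\{1,s+\tau_{j-1}\}]$ for every $j$. Then $T[\xi,s]=T[\tilde\xi,s]$.*

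*Proof.* The points $x_t$, $t\le s$, are common to both families. So are the functions $u(\cdot,t)$ for $t\le1/4$ and for $t\ge2$. This proves equality at points farther than $c_1w$ from that part of the curve.

Now let $\|x-x_{t_0}\|\le c_1w$ with $t_0\le s$. By (4.4), it suffices to show that the two functions $\psi(\cdot,t)$ agree near $z/\ell$ whenever $|t-t_0|\le w$. This is immediate if $t\le s+\tau_{J-1}$.

Otherwise let $j$ be the least index with $t>s+\tau_{j-1}$. Then $j\ge2$, the maps with smaller indices agree at $t$, and $\tau_{j-1}<t-t_0\le w$. By (4.5),
$$\|z/\ell-\gamma_{j-1}(t)\|\ge4\rho_j-w-2\eta\rho_j>\rho_j.$$
By Lemma 4.1 a), both functions equal $\psi_{j-1}(\cdot,t)$ near $z/\ell$. ∎

### 4.2. Construction of the curve

Put $m=\min\{n,4\}-1$. All $\xi_j$ will take values in a fixed subspace $\mathbb R^m$. Fix an integer $p\ge2$ and put $J=2p-1$, so that $w=b^{-2p}$.

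An integer $A_0$ will be chosen below, and $b$ will be a sufficiently large multiple of it. In this subsection, implied constants may depend on $p$, but not on $b$ or $A_0$. Starting from $\tau_0=1$, define $\tau_1,\dots,\tau_{J+1}$ by these ratios.

| | $\tau_j/\tau_{j+1}$ for $j<p$ | $\tau_j/\tau_{j+1}$ for $j\ge p$ | $\tau_{J+1}$ |
|---|---|---|---|
| $m=1$ | $b$ | $b$ | $w$ |
| $m=2$ | $b^2$ | $b$ | $w^{3/2}$ |
| $m=3$ | $b^2$ | $b^2/A_0$ | $A_0^p\,w^2$ |

All ratios are integers between $b$ and $b^2$. Thus $V_j=\rho_j/\tau_j$ is nondecreasing and at most $1/\rho_j$. For $m\ge2$ we have $\tau_p=w$.

On $[0,1]$, the map $\xi_j$ will interpolate linearly the values $\eta\rho_jv_{j,i}$ at the times $i\tau_j$. We call $v_{j,i}$ a *node* and $[i\tau_j,(i+1)\tau_j]$ an *edge* of scale $j$.

Each node is chosen in a ball of $\mathbb R^m$ of radius $1/(100J)$. The centre of this ball is $0$, except when $m=2$, $j=p$, or when $m=3$, $j\ge p$. In those cases the centres run cyclically through the vertices $(\frac12,0),(0,\frac12),(-\frac12,0),(0,-\frac12)$ of a planar square. Every such choice is admissible, and $\gamma_j$ has speed at most $2\eta JV_j$.

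**Lemma 4.4.** *a) Let $j\ge p$ and $t,t'\in[0,1]$. If $m=2$ and $|t-t'|\le2w$, or if $m=3$ and $|t-t'|\le2\tau_j$, then*
$$\|\gamma_j(t)-\gamma_j(t')\|\ge\tfrac\eta4V_j|t-t'|.\tag{4.6}$$

*b) Fix the scales below $j$, and choose the two nodes of an edge of scale $j$ independently and uniformly. For each subinterval $I$ of the edge and each point $\zeta$,*
$$\Pr\big[\operatorname{dist}(\zeta,\gamma_j(I))\le5\rho_{j+1}\big]=O\big((1+b|I|/\tau_j)\,b^{-m}\big).\tag{4.7}$$

*Proof.* a) On a square, the chord of an arc covering at most half the perimeter has at least half the length of the arc. The square therefore contributes at least $\frac\eta3V_j|t-t'|$. For $m=2$ we use the square of scale $p$, noting that $V_j=V_p$.

The displacements of nodes from their centres contribute speed at most $\eta V_j/50$, counting the scale of this square and all finer scales up to $j$. The coarser scales contribute $O(A_0V_j/b)$. This proves (4.6) for large $b$.

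b) At each fixed time, one of the two nodes has interpolation weight at least $1/2$. Thus $\gamma_j(t)$ belongs to a given ball of radius $6\rho_{j+1}$ with probability $O(b^{-m})$. Sum over a grid in $I$ of spacing $\tau_j/(2Jb)$. ∎

We now choose the nodes while answering the algorithm's queries. Put
$$\Delta=b^5\tau_{J+1},\qquad s_q=\tfrac14+q\Delta.$$
A clock runs from $-2$ to $1$. The node $v_{j,i}$ is chosen at time $(i-1)\tau_j-\tau_{j-1}$, with smaller $j$ first in case of ties.

At time $s$, therefore, $\xi_j$ is known on $[0,\min\{1,s+\tau_{j-1}\}]$. When a node is chosen, all coarser scales are already known on the edge that starts at it.

The $q$-th query $x^q$ is received at time $s_{q-1}$, after any nodes due at that time, and answered at time $s_q$. We allow $q\le1/(4\Delta)$. The answer is $T[\tilde\xi,s_q](x^q)$, where $\tilde\xi_j(t)=\xi_j(\min\{t,s_q+\tau_{j-1}\})$ on $[0,1]$.

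Represent a query $x=(z,r)$ by $(\zeta,\theta(x))$, where $\zeta$ is the projection of $z/\ell$ onto $\mathbb R^m$. For an edge $E$ of scale $j$, put
$$U(E)=\bigcup_{t\in E}\big\{(\zeta,\theta):\|\zeta-\gamma_j(t)\|\le2\rho_{j+1},\ |\theta-t|\le\max\{\tau_{j+1},w\}\big\}.$$
For every choice of its nodes, $U(E)\subset U(E')$, where $E'\supset E$ is the parent edge of scale $j-1$.

Just before choosing the first node of $E=[i\tau_j,(i+1)\tau_j]$, we define two functions of its two nodes.

- $X_E$ is the number of queries received so far that lie in $U(E)$.
- If $m=3$ and $j>p$, then $Y_E$ is the indicator that $\gamma_j(E)$ comes within $4\rho_{j+1}$ of the known arc $\gamma_j(I_E)$, where
$$I_E=\big[i\tau_j-16\tau_{j-1}/(\eta b),\ (i-1)\tau_j\big]\cap[0,1].$$
In all other cases, $Y_E=0$.

Each node is chosen to satisfy the following conditions, for both $Z=X$ and $Z=Y$. Means are taken with respect to the uniform distributions.

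1. For the edge ending at this node, $Z$ is at most $5$ times its mean over this node, with the preceding node fixed.
2. For the edge starting at this node, the mean of $Z$ over the next node is at most $5$ times its mean over both nodes.

By Markov's inequality, each of these four conditions fails with probability at most $1/5$, so a choice exists. The final values of $X_E$ and $Y_E$ are at most $25$ times their means over both nodes.

**Proposition 4.5.** *For suitable $A_0$ and all large $b$, the resulting family is separated, and*
$$\|x^q-x_t\|>c_1w\qquad\text{for every query }x^q\text{ and all }t\in(s_q,1].\tag{4.8}$$

*Proof.* Condition (4.5) is vacuous if $m=1$ or $j<p$. It follows from (4.6) if $m=2$, or if $m=3$ and $j=p$.

Let $m=3$ and $j>p$. The arc $\gamma_j(I_E)$ is covered by $O(b^2/A_0)$ balls of radius $\rho_{j+1}$. By (4.7), the mean of $Y_E$ is $O(1/A_0)$. Choose $A_0$ to make this less than $1/25$. Then the final value of every $Y_E$ is zero.

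We prove (4.5) by induction on $j$. Let $\tau_j\le t-t'\le w$.

- If $t-t'\le2\tau_j$, use (4.6).
- If $2\tau_j<t-t'<16\tau_{j-1}/(\eta b)$, use $Y_E=0$ for an edge containing $t$.
- Otherwise, (4.6) or (4.5) at scale $j-1$ gives $\|\gamma_{j-1}(t)-\gamma_{j-1}(t')\|\ge4\rho_j$. Adding $\xi_j$ loses at most $2\eta\rho_j$.

We turn to (4.8). By (4.7), a fixed query lies in $U(E)$ with probability $O(\tau_{j+1}/\tau_j)$. Indeed, if $m=1$ or $j<p$, the relevant time interval has length at most $2\tau_j/b$, and the bound is $O(b^{-m})$. In the other cases we use the whole edge, and the bound is $O(b^{1-m})$.

Let $L_j$ be the largest final value of $X_E$ at scale $j$. All nodes of scale $1$ precede the first query, so $L_1=0$. For $j\geq2$, at most $2\tau_{j-2}$ units of time pass between the definitions of $X_{E'}$ and $X_E$, where $E'$ is the parent of $E$. Since only queries in $U(E')$ can contribute to $X_E$,
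$$L_j=O\Big(\frac{\tau_{j+1}}{\tau_j}\Big(L_{j-1}+1+\frac{2\tau_{j-2}}\Delta\Big)\Big).$$
Iterating, and using $\tau_{j-2}\le b^4\tau_j$, we obtain
$$L_J=O\Big(\sum_{j=2}^J\frac{\tau_{J+1}}{\tau_j}\Big(1+\frac{2\tau_{j-2}}\Delta\Big)\Big)=O\Big(\frac1b+\frac{b^4\tau_{J+1}}\Delta\Big)=O(1/b).$$
As $L_J$ is an integer, it vanishes for large $b$.

Finally, let $t>s_q$ belong to an edge $E$ of scale $J$. The function $X_E$ was defined no earlier than $t-2\tau_J-\tau_{J-1}>s_{q-1}$, so it takes $x^q$ into account. Hence $x^q\notin U(E)$, and (4.8) follows from (4.4). ∎

*Proof of Theorem 3.1 b).* Take the largest multiple $b$ of $A_0$ with $A_1b^{2p}\le\kappa$. Then $A_1/\kappa\le w=O(1/\kappa)$. Put $c=c_2A_1$.

Suppose that an algorithm uses fewer than $\lfloor1/(4\Delta)\rfloor$ evaluations, and count its output as a final query. Run the construction above and put $T=T[\xi,1/2]$. By (4.8) and Lemma 4.3,
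$$T(x^q)=T[\xi,s_q](x^q)=T[\tilde\xi,s_q](x^q).$$
Thus every answer agrees with $T$, which belongs to our class by Proposition 4.2 a). By (4.8) and Proposition 4.2 b), the output is not an $\varepsilon$-step.

The table shows that $1/\Delta$ is at least a constant, depending on $p$, times $\kappa^{\sigma-5/(2p)}$. Choose $p$ with $5/(2p)<\delta$. The last assertion is Proposition 4.2 c). ∎

## 5. Upper bound results

We may increase $\kappa$ to a large constant and decrease $\varepsilon$ so that $\varepsilon\le1/\kappa$. This changes the claimed bound only by a constant factor.

### 5.1. Contact points

A *contact point* at level $t>0$ is a point $x_t$ with $F(x_t)=t$ and $T(x_t)=-\mu g(x_t)$ for some $\mu>0$. We call the level *active* if it has a contact point with $\mu\ge1$. By (3.2), levels $t\ge R^2/\alpha$ are inactive.

Quasimonotonicity and (3.2) give
$$\langle T(p),x_t-p\rangle\le0\qquad\forall p\in K_t.\tag{5.1}$$
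Consequently, each level has at most one contact point. Taking $p=x_s$ in (5.1) and using strong convexity, we also obtain
$$\|x_t-x_s\|^2\le2(t-s)/\alpha\qquad(s<t).\tag{5.2}$$

**Lemma 5.1.** *There is $c>0$ with the following property. Suppose that $F(p)=t>0$, $\mu\ge1/2$, $\|T(p)+\mu g(p)\|\le\eta\le c\sqrt t/\kappa$ and $|t'-t|\le ct/\kappa^2$. Then level $t'$ has a contact point, and*
$$\|x_{t'}-p\|=O\big(\eta+\kappa|t'-t|/\sqrt t\big).$$

*Proof.* Let $p'$ be the radial projection of $p$ to level $t'$. Then
$$\|T(p')+\mu g(p')\|\le\eta':=\eta+(\kappa+\mu M)\|p'-p\|.$$
For small $c$, the ball $W=B(p,\sqrt{2\alpha t}/(8\kappa))$ contains $p'$ and no zero of $T$. Let $x$ solve the variational inequality on $K_{t'}\cap W$.

If $\|x-p'\|>2\eta'/(\mu\alpha)$, then (3.2) gives $\langle T(p'),x-p'\rangle>0$. Lemma 2.2 then contradicts the choice of $x$. This proves the distance estimate for $x$. For small $c$, it places $x$ in the interior of $W$. Thus $x$ solves the variational inequality on $K_{t'}$, and is a contact point because $T(x)\ne0$. ∎

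Put $c_0=\sqrt\alpha/4$ and $h_t=c_0\sqrt t/\kappa$. We only use levels $\varepsilon^5\le t=O(1)$.

**Test of level $t$ at a point $v$.** Put $X=K_t\cap B(v,h_t)$. Answer *no* if $X$ has empty interior or $\|T(v)\|<2c_0\sqrt t$. Otherwise $\|T\|\ge c_0\sqrt t$ on $X$, and we compute $p$ by Lemma 2.3 with tolerance $\varepsilon^{30}$. Answer *yes* exactly when
$$|F(p)-t|\le\varepsilon^9\quad\text{and}\quad\|T(p)+\mu g(p)\|\le\varepsilon^9\ \text{ for some }\mu\ge1.$$
A test costs $O(\log(1/\varepsilon))$ evaluations.

**Lemma 5.2.** *a) If $t$ is active and $\|x_t-v\|\le h_t/2$, the answer is yes.*

*b) If the answer is yes and $p$ is not an $\varepsilon$-step, then every level within $\varepsilon^9$ of $t$ is active, and $\|p-x_t\|\le h_t/8$.*

*Proof.* a) The preliminary checks pass by (3.2). Put $D=\|p-x_t\|$, so that $\langle T(x_t),p-x_t\rangle\ge\alpha D^2/2$. If $D>0$, then $\langle T(x),p-x\rangle>0$ for all $x$ within $c'D^2/\kappa$ of $x_t$, where $c'>0$ is a constant. Applying quasimonotonicity to all these points gives
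$$\varepsilon^{30}\ge\langle T(p),p-x_t\rangle\ge c'D^2\|T(p)\|/\kappa.$$
Thus $D=O(\varepsilon^{13})$. The multiplier at $x_t$ is $O(\varepsilon^{-5/2})$, so both final checks pass.

b) Since $p$ is not an $\varepsilon$-step, $\|T(p)\|-\|g(p)\|\ge\varepsilon-2\varepsilon^9$. By Lemma 5.1, every level within $\varepsilon^9$ of $t$ has a contact point within $O(\varepsilon^{11/2})$ of $p$. At that point $\|T\|>\|g\|$. Finally, $h_t\ge c_0\varepsilon^{7/2}$. ∎

We stop whenever a test produces an $\varepsilon$-step. Any other positive answer *certifies* the level $t$, with witness $p$.

Suppose that we have a certified level and a larger inactive level, and can decide each level between them. By Lemma 5.2 b), bisection produces an $\varepsilon$-step within $O(\log(1/\varepsilon))$ decisions.

### 5.2. Algorithm 1 for all dimensions

By Lemma 5.1, there is $c_3>0$ with the following property. If $t$ is active and $t\le s\le(1+c_3/\kappa^2)t$, then level $s$ has a contact point within $h_t/4$ of $x_t$, with multiplier at least $1/2$. Hence one test at the witness of a certified level $t$ decides any such $s$.

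**Initialization:** If $\|T(y)\|\le\varepsilon$, return $y$. Otherwise put $t=\varepsilon^5$. On $K_t$ we have $\|T\|\ge\varepsilon/2\ge\|g\|$, so $t$ is active. Certify it by the test with $X=K_t$. The proof of Lemma 5.2 applies unchanged.

**Main steps:** Test $s=(1+c_3/\kappa^2)t$ at the current witness. If it is certified, replace $t$ by $s$ and repeat.

**Stop criterion:** At the first negative answer, bisect between $t$ and $s$.

**Proposition 5.3.** *In every fixed dimension, $Q(\kappa,\varepsilon)=O(\kappa^2\log^2(1/\varepsilon))$. If $n=2$, then $Q(\kappa,\varepsilon)=O(\kappa\log^2(1/\varepsilon))$.*

*Proof.* Algorithm 1 cannot certify a level above $R^2/\alpha$, so it performs $O(\kappa^2\log(1/\varepsilon))$ tests.

If $n=2$, the curve $\{F=t\}$ has an $(h_t/2)$-net with $O(\kappa)$ points. Testing at these points decides $t$. After the initialization, bisect directly between $\varepsilon^5$ and $R^2/\alpha$. ∎

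### 5.3. Algorithm 2 for dimension three

Let $t$ be certified and put $t'=(1+\kappa^{-1/2})t$. We call $[t,t']$ *regular* if $t'$ is active and every level in $[t,t']$ has a contact point with multiplier at least $1/2$. In that case $s\mapsto x_s$ is continuous, by Lemma 5.1 and uniqueness.

We shall keep this curve inside a moving square, without locating it precisely.

**Proposition 5.4.** *Let $n=3$. With $O(\kappa\log^2(1/\varepsilon))$ evaluations, one can produce a list of $O(\kappa)$ points with this property: if $[t,t']$ is regular, then $x_{t'}$ is within $h_{t'}/2$ of a point of the list.*

*Proof.* We describe and analyse the procedure for a regular interval. On other inputs, abort if an instruction is undefined or the stated budget is exceeded.

Rescale distances from $y$, and values of $T$, by $1/\sqrt t$, and rescale $F$ by $1/t$. This preserves $\alpha$, $M$ and $\kappa$, and makes $t=1$. The new bound on $T$ is $O(\varepsilon^{-3})$. Put $h=c_0/\kappa$.

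Use coordinates $(z,r)\in\mathbb R^2\times\mathbb R$ centred at the witness, with last axis along the gradient of $F$ there. In a neighbourhood of fixed size, the level sets are graphs $r=f(z,s)$ with bounded first and second derivatives. By (5.2), the curve stays within $O(\kappa^{-1/4})$ of the origin, and hence on these graphs.

Put $\rho=c_4\sqrt h$ and $\Delta=c_5h\rho$. The small constants $c_4$ and $c_5$ are chosen in that order.

*Marks.* Consider a square of half-side $\rho$ in the $z$-plane and a level $s_0$. For each side, lift its endpoints to level $s_0$ and join them by a chord. Place *marks* along the chords at spacing at most $h/8$, and evaluate $T$ at each mark. This costs $O(\sqrt\kappa)$ evaluations. A mark $v$ is *live* if $\|T(v)\|\ge2c_0$.

For small $c_4$, the lift of a side to any level in $[s_0,s_0+2c_4h]$ is vertically within $h/16$ of its chord. We use the marks only at these levels.

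*Probes.* Let $v$ be a live mark and let $s$ be the current level. By Lemma 2.3, find $p\in X=K_s\cap B(v,h)$ such that, with $\nu=T(p)/\|T(p)\|$,
$$\langle\nu,x-p\rangle\ge-\Delta\qquad\forall x\in X.\tag{5.3}$$
Radial projection from a level in $[s,s+\Delta]$ to level $s$ moves points by at most $A_2\Delta$, for a constant $A_2$. By (5.1), the convex set
$$E=\{x\in K_s:\langle\nu,x-p\rangle\le A_2\Delta\}$$
contains the radial projection of every contact point $x_{s'}$ with $s\le s'\le s+\Delta$. The probe raises an *alarm* if $E$ meets $B(v,h/2)$.

We claim that an alarm implies
$$\|x_s-v\|\le\rho/10.\tag{5.4}$$
Take $x\in E\cap B(v,h/2)$ and put $D=\|x_s-x\|$. We may assume that $D\ge h$. The point $x'=x+\frac h{4D}(x_s-x)$ belongs to $E$, and strong convexity gives $F(x')\le s-3\alpha hD/32$.

Since $D$ and $\|g\|$ are bounded here, $x'-c'hD\nu\in X$ for a constant $c'>0$. Applying (5.3) to this point gives $c'hD\le(A_2+1)\Delta$. For small $c_5$ we get $D\le\rho/20$, and (5.4) follows for large $\kappa$.

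*Search along a side.* Probe the middle one of the remaining live marks. If there is no alarm, the points of the chord within $h/4$ of $E$ form an interval, possibly empty, that excludes this mark. Keep only the marks in that interval and repeat. The search uses $O(\log\kappa)$ probes.

Suppose that the $z$-coordinate of some $x_{s'}$, with $s'\in[s,s+\Delta]$, lies on this side. Then $x_{s'}$ and its radial projection are both within $h/4$ of one mark. This mark is live, because $\|T(x_{s'})\|\ge\sqrt{2\alpha}/2$. It is never discarded without an alarm, and probing it raises one. Thus a search with no alarm proves that the curve avoids this side on $[s,s+\Delta]$.

The procedure is as follows.

**Initialization:** Put $s=1$, centre the square at $z=0$, and construct the marks.

**Main steps:** Search the four sides. At an alarm, recentre the square at the $z$-coordinate of the responsible mark, rebuild the marks at level $s$, and repeat. If there is no alarm, increase $s$ by $\Delta$. Also rebuild the marks whenever $s$ has increased by $c_4h$ since their construction.

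**Stop criterion:** Shorten the last increment so as to end at $1+\kappa^{-1/2}$. Return an $(h/2)$-net of the lift of the final square to that level.

By (5.4) and continuity, the $z$-coordinate of $x_s$ always lies inside the square. The final net has $O(\rho^2/h^2)=O(\kappa)$ points, so it is the required list.

Between consecutive alarms, (5.4) forces the curve to move by at least $4\rho/5$. By (5.2), the level increases by at least a constant times $\rho^2$. There are therefore $O(\sqrt\kappa)$ alarms and $O(\sqrt\kappa)$ constructions of marks. The latter cost $O(\kappa)$ evaluations in total. There are $O(\kappa^{-1/2}/\Delta)=O(\kappa)$ increments of $s$, so the searches cost $O(\kappa\log^2(1/\varepsilon))$. ∎

*Proof of Theorem 3.1 a).* Proposition 5.3 covers $n\ne3$. For $n=3$, initialize as in Algorithm 1. From a certified level $t$, apply Proposition 5.4 and test $t'$ at every point of the list. If $t'$ is certified, continue from it. There are $O(\sqrt\kappa\log(1/\varepsilon))$ such rounds, with total cost $O(\kappa^{3/2}\log^3(1/\varepsilon))$.

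If a round fails, its interval is not regular. Run the main steps of Algorithm 1 from $t$ to $t'$, shortening the last step. If they certified every tested level, the interval would be regular by the choice of $c_3$. They must therefore produce an $\varepsilon$-step, directly or by bisection. This happens only once and uses $O(\kappa^{3/2}+\log(1/\varepsilon))$ tests. ∎

## 6. Conclusions and future work

- Under (A1) and (A2), the deterministic cost of an accurate proximal step for bounded Lipschitz quasimonotone mappings has exponent $\min\{n,4\}/2$. Changing the proximal distance within this class does not change the exponent.
- The efficient solvability of the subproblems in [13, Remark 3.2] thus extends to small proximal parameters only at a cost polynomial in $L/\lambda_k$. Knowing a nontrivial solution of the original problem does not remove this cost.
- Our lower bound concerns one step, deterministic algorithms and tolerances at most $c/\kappa$. We have not determined the randomized exponents, the cost at larger tolerances, or the savings possible over many consecutive steps.

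## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[2] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* **111** (1983) 429–448.

[3] A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* **16** (2006) 697–725.

[4] J.M.M. Brito, F. Lara and J. Yuan, Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997.

[5] A.S. Brito, J.X. da Cruz Neto, J.O. Lopes and P.R. Oliveira, Interior proximal algorithm for quasiconvex programming problems and variational inequalities with linear constraints. *J. Optim. Theory Appl.* **154** (2012) 217–234.

[6] S. Bubeck and D. Mikulincer, How to trap a gradient flow. *Proc. 33rd Conference on Learning Theory* (2020).

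[7] X. Chen and X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM* **55** (2008), Article 13.

[8] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York (2003).

[9] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **10** (1960) 1257–1261.

[10] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5** (1989) 379–416.

[11] N. Langenberg, An interior proximal method for a class of quasimonotone variational inequalities. *J. Optim. Theory Appl.* **155** (2012) 902–922.

[12] D.C. Llewellyn, C. Tovey and M. Trick, Local optimization on graphs. *Discrete Appl. Math.* **23** (1989) 157–178.

[13] E.A. Papa Quiroz, L. Mallma Ramirez and P.R. Oliveira, An inexact algorithm with proximal distances for variational inequalities. *RAIRO Oper. Res.* **52** (2018) 159–176.
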